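# Node Interdiction and Spread Estimation under the Linear Threshold Model in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Spread Interdiction asks which $k$ nodes or edges to remove from a network in order to prevent as many infections as possible. Under the Linear Threshold model, a $(1-1/e-\epsilon)$-approximation can be found by sampling Hitting Self-avoiding Walks (HSAWs). The existing sampler rejects failed walks, and it can need quadratic time for a single sample on a sparse graph.

We give a randomized $(1-1/e-\epsilon)$-approximation for node interdiction that runs in time $\tilde O((m+n)/\epsilon^3)$ on every directed graph, provided that every node may be removed at unit cost. One run serves all budgets $k$. When every edge may be removed at unit cost, edge interdiction takes time $\tilde O(n\kappa/\epsilon^3)$, where $\kappa$ is the maximum edge density of a subgraph. This is nearly linear for graphs of bounded arboricity. We also estimate the spread of a seed set, and the influence of all $n$ single nodes, within relative error $\epsilon$ in time $\tilde O((m+n)/\epsilon^2)$. The bounds assume that the positive input probabilities and their positive complements are at least $n^{-O(1)}$; smaller values cost polylogarithmic factors in their inverses. The main tool is an inequality that charges the work spent on failing walks to the gain of the best node or edge.

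## 1 Introduction

A standard response to a rumor or a virus is to disable a few accounts or links. Nguyen, Cano, Vu and Dinh [1] formulated this task as Node-based and Edge-based Spread Interdiction (nSI and eSI) under the Linear Threshold (LT) model [2]. They sought a method that both carries a guarantee and scales to very large networks. They showed that the number of prevented infections equals the weight of the blocked HSAWs, and they accelerated the sampling of these walks on GPUs.

The total work of that method remains quadratic in the worst case. Take a directed cycle on $n-2$ nodes with unit weights, together with a disjoint edge leaving a seed. An attempt succeeds with probability $O(1/n)$, and each attempt that starts on the cycle takes $n-2$ steps. One HSAW therefore costs $\Theta(n^2)$.

Influence maximization has recently been solved in nearly linear time [6, 7]. In that problem, the cost of a sampled walk can be charged to the seeds that would cover it. In interdiction, a walk that fails is covered by nothing, however long it is. Whether it fails depends on its entire history, and failing walks can account for almost all of the work.

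We overcome this obstacle. Let $N=n+m$. The following results hold with high probability, under the precision convention of Section 2.2.

- **Node interdiction (Theorem 4).** When all nodes are candidates, we order them in time $\tilde O(N/\epsilon^3)$ so that, for every $k$, the first $k$ form a $(1-1/e-\epsilon)$-approximate solution. For fixed $\epsilon$, this is the time to read the input, up to logarithmic factors. The result also holds when the seeds are known and may not be removed (Corollary 2).
- **Edge interdiction (Theorem 5).** When all edges are candidates, the same guarantee takes time $\tilde O(n\kappa/\epsilon^3)$, where $\kappa$ is the maximum subgraph density. We do not obtain nearly linear time for edges on all graphs.
- **Estimation (Theorem 2, Corollary 1).** In time $\tilde O(N/\epsilon^2)$ we estimate, within relative error $\epsilon$, the spread, every infection probability of size at least $n^{-O(1)}$, and the influence of every single node.

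Our sampler copies a walk when it reaches nodes that are likely to be infected, and thins it when it reaches nodes that are not. This guidance ignores the walk's history, so many of the copies are already doomed. The central step (Lemma 4) shows that the waste is affordable. If doomed walks travel far through a region, then walks that start inside the region travel far and succeed. The region then contains a node worth removing.

**Organization.** Section 2 defines the problems. Section 3 states the inequalities for HSAWs. Section 4 gives the estimator and the sampler, and Section 5 the approximation algorithms. Sections 6 and 7 discuss related work and conclude. All proofs are in the appendix.

## 2 Models and Problem Definitions

### 2.1 Linear Threshold Model

The network $\mathcal G=(V,E,w)$ is a simple directed graph with $n$ nodes and $m$ edges. The weights are nonnegative and satisfy $\sum_u w(u,v)\le1$ for every $v$. Each node $v$ is a seed independently with probability $p(v)$. The suspects are the nodes with $p(v)>0$.

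We use the live-edge description of LT [2]. Each node $v$ independently keeps at most one incoming edge, keeping $(u,v)$ with probability $w(u,v)$. A node is infected if it is reachable from a seed along kept edges. The *spread* $\mathbb I$ is the expected number of infected nodes. The *influence* of a node is the spread when that node is the only seed.

### 2.2 Spread Interdiction in Networks

An *item* is a node in nSI and an edge in eSI. The *influence suspension* $\mathbb D(T)$ is the decrease in spread caused by deleting the items of $T$, with all other weights unchanged.

**Definition 1.** Given $k$, the problems nSI and eSI ask for a set of $k$ items that maximizes $\mathbb D$. The optimal value is $\mathsf{OPT}_k$.

The definition in [1] also allows a restricted candidate set. We take all items to be candidates, as the experiments of [1] do. For eSI we use
$$\kappa=\max\Big\{1,\ \max_{\emptyset\ne U\subseteq V}\big\lceil |E(U)|/|U|\big\rceil\Big\},$$
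where $E(U)$ is the set of edges inside $U$. We have $m/n\le\kappa\le\sqrt m+1$, and $\kappa\le6$ for planar graphs.

**Precision.** Arithmetic operations and random draws have unit cost. The parameters $\epsilon,\delta,\zeta\in(0,1)$ are a relative error, a failure probability and an additive error. The algorithms use
$$J=\big\lceil C\log_2\big(N/(\epsilon\delta\zeta)\big)\big\rceil$$
for a large absolute constant $C$, and $\tilde O$ hides powers of $J$. To get purely relative guarantees we will choose $\zeta$ from the input. That choice is at least $\epsilon n^{-O(1)}$ whenever all positive values among $w(u,v)$, $p(v)$ and $1-p(v)$ are at least $n^{-O(1)}$.

## 3 Hitting Self-avoiding Walks

### 3.1 Definition and Properties

A *chain* is a finite Markov chain without self-loops that has a terminal *target* $t$ and may die at any step. Its transition probabilities are $P(x,y)$. The network defines a chain on $V\cup\{t\}$ by
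$$P(v,t)=p(v),\qquad P(v,u)=(1-p(v))\,w(u,v).$$
An *arc* is a transition between two nodes, that is, a reversed edge. The weight $\pi(\alpha)$ of a walk is the product of its transition probabilities. We consider only walks of positive weight.

**Definition 2.** A *SAW* is a walk that repeats no state. An *HSAW* is a SAW that ends at $t$. We write $q(v)$ for the total weight of the HSAWs from $v$, so $q(t)=1$. We write $q_X(v)$ for the weight of those that avoid a set $X$.

**Lemma 1 ([1]).** *The infection probability of $v$ is $q(v)$. The suspension $\mathbb D(T)$ is the total weight of the HSAWs, from all nodes, that contain an item of $T$.*

Thus $\mathbb D$ is monotone and submodular. Deleting items sets transition probabilities to zero and leaves a chain. From now on we work only with chains.

A family of walks is *prefix-free* if no member is a proper prefix of another. Such a family, from a fixed state, has total weight at most 1. Let $\varphi(z)=z\ln(e/z)$, with $\varphi(0)=0$. This function increases on $[0,1]$ and satisfies
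$$\varphi(z)\le Kz+e^{-K}\qquad(K\ge0).\tag{1}$$

**Lemma 2 (Gluing).** *In any chain, every prefix-free family $\mathcal A$ of SAWs from $u$ satisfies*
$$\sum_{\alpha\in\mathcal A}\pi(\alpha)\,q(\mathrm{end}(\alpha))\le\varphi(q(u)).$$
*Moreover, $q(x)\ge P(x,y)\,q(y)$ for all $x\neq y$.*

In particular, the probability of reaching a set on which $q\ge\lambda$, without a repetition, is at most $\varphi(q(u))/\lambda$.

Call an HSAW *nontrivial* if it contains an arc. For a node $y$, put $c(y)=\sum_xP(x,y)$.

**Lemma 3 (Backward extension).** *Let $g$ be a function from HSAWs to $[0,n]$ that does not decrease when a node is prepended. Then*
$$\sum_y c(y)\sum_{\gamma\text{ from }y}\pi(\gamma)g(\gamma)\le(J+1)\sum_{\gamma\text{ nontrivial}}\pi(\gamma)g(\gamma)+n^3e^{-J}.$$

### 3.2 Sampling Work and Blocking Gain

The *gain* of an item $i$ is $F(i)=\mathbb D(\{i\})$. The *traffic* $A(e)$ of an arc $e$ is the total weight of the SAWs, from all nodes, whose last arc is $e$.

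Our sampler will spend work proportional to $A(x,y)q(y)$ on the arc $(x,y)$. This product counts all pairs of an arriving walk and a departing HSAW. The gain counts only disjoint pairs, so it can be far smaller. For example, most arriving walks and all departing HSAWs may pass through the same hub. We therefore compare the two quantities in aggregate.

For a set $H$ of arcs, let $|\gamma|_H$ be the number of $H$-arcs on $\gamma$. Define
$$M(y)=\sum_{e\in H\text{ into }y}A(e),\qquad M=\sum_yM(y),\qquad \Psi=\sum_yM(y)\sum_{\gamma\text{ HSAW from }y}\pi(\gamma)|\gamma|_H .$$
Let $Z$ be the total weight of the SAWs, from all nodes, that end with their first $H$-arc.

**Lemma 4 (Traffic).** *If $M>0$ and every head $y$ of an $H$-arc has $q(y)\ge\lambda\ge2^{-J-1}$, then*
$$M\le O(J^4)\,Z\Big(1+\frac{\Psi}{\lambda M}\Big).$$

Here $M/Z$ is the average number of $H$-arcs used by a walk that enters $H$, whether or not it succeeds. The lemma bounds this number in terms of successful walks that are restarted inside $H$. Restarted walks contribute to the objective, because the spread counts every node as a starting point.

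Call an instance *$\tau$-light* if every item has gain at most $2\tau$. Put $W=N$ for nSI and $W=N+n\kappa$ for eSI.

**Theorem 1.** *Let the instance be $\tau$-light, with $\tau\ge N^32^{-J}$. Then*
$$Q:=\sum_yc(y)\varphi(q(y))=O(J^2N\tau).$$
*Moreover, there is a set of arcs, called regular, with two properties. The other arcs leaving any node have total probability at most $1/2$, and*
$$\sum_{\substack{(x,y)\text{ regular}\\ q(y)\ge2^{-J-1}}}A(x,y)\,q(y)\le J^{O(1)}\,W\tau .$$

The regular arcs appear only in the analysis.

## 4 Scalable HSAW Sampling Algorithm

### 4.1 Reduction to Coin Flips

We first round every transition probability down to a multiple of $2^{-J}$. Couple the two chains for their first $n$ steps. This shows that each $q(v)$ decreases by at most $2n^22^{-J}$, and that the weight of any family of HSAWs decreases by at most $2n^32^{-J}$.

Next we replace each node's choice by a tree of fair coin flips, in the manner of [20]. Partition $[0,1)$ into one interval for each outcome, including death. Reveal the bits of a uniform number until the outcome is determined. The node is the root of this tree, and the other internal vertices become auxiliary states.

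Each tree has depth at most $J$, so the resulting *binary chain* has $O(JN)$ states. An auxiliary state can be entered only through its own node. Hence SAWs from nodes to nodes or to $t$ keep their total weights, and $q$ is unchanged on $V$. By Lemma 2,
$$q(y)\le2q(x)\quad\text{for every transition }x\to y\text{ of the binary chain}.\tag{2}$$

### 4.2 Estimating All Infection Probabilities

We construct sets of states $\{t\}=U_0\subseteq U_1\subseteq\dots\subseteq U_J$ such that
$$q\ge2^{-i-1}\text{ on }U_i,\qquad q\le2^{-i}\text{ outside }U_i.\tag{3}$$

**Algorithm 1 (stage $j$, accuracy $\xi\le1/4$).** For every state $v\notin U_{j-1}$, run $\Theta(J^2/\xi^2)$ independent trials of the following process.

1. Start one particle of rank $j$ at $v$.
2. A particle of rank $i\ge1$ follows the binary chain until it is in $U_{i-1}$, which may take zero steps. It dies if the chain dies or repeats a state of its inherited history. Otherwise it is replaced by two particles of rank $i-1$.
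3. Count the particles of rank 0.

Estimate $q(v)$ by $2^{-j}$ times the average count. Form $U_j$ by adding to $U_{j-1}$ all states whose estimate is at least $\frac34 2^{-j}$.

A trial has few particles, but each of them may travel far. We therefore do not move them step by step. A particle jumps to a root of a presampled random forest, and all starting states share the same forests. Testing two such jumps for an intersection reduces to asking whether a point lies in a union of rectangles.

**Lemma 5.** *Let $2^{-J}\le\xi\le1/4$. The $J$ stages can be run in time $J^{O(1)}N/\xi^2$. With probability at least $1-2^{-J}$, condition (3) holds and every state of $U_J$ receives an estimate with relative error at most $2\xi$.*

**Theorem 2.** *In time $\tilde O(N/\epsilon^2)$ one can compute numbers $\tilde q(v)$ such that, with probability at least $1-\delta$,*
$$|\tilde q(v)-q(v)|\le\epsilon q(v)+\zeta\quad\text{for all }v\in V.$$
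*With $\zeta=\epsilon\max_vp(v)/n$, their sum estimates $\mathbb I$ within relative error $2\epsilon$.*

**Corollary 1.** *In time $N\epsilon^{-2}\,\mathrm{polylog}(N/(\epsilon\delta))$ one can estimate the influence of every node within relative error $\epsilon$, with probability at least $1-\delta$.*

### 4.3 Sampling by Splitting and Thinning

Run Algorithm 1 with accuracy $1/4$. For $x\in U_J$, let $\hat q(x)=2^{-i}$, where $i$ is the least index with $x\in U_i$. Then $\hat q(t)=1$ and $\hat q/2\le q\le2\hat q$ on $U_J$. Let $\Gamma$ be the least power of two that is at least $2^{11}(J+2)$.

To *create $z$ particles* means to create $\lfloor z\rfloor$ or $\lceil z\rceil$ of them at random, with mean $z$.

**Algorithm 2 (sampler with unit weight $\mu$).**

1. For every arc $(x,y)$ with $y\in U_J$, create $P(x,y)\hat q(y)/\mu$ particles at $y$, each with history $(x,y)$. They form generation 1.
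2. A particle born at a state $x\ne t$ has *level* $\ell=\hat q(x)$. It follows the binary chain, and dies if the chain dies, leaves $U_J$, or repeats a state of its history.
3. Its *leg* ends at the first state $y$ with $y=t$, $\hat q(y)\ge\Gamma\ell$ or $\hat q(y)\le\ell/\Gamma$. There we replace it by creating $\hat q(y)/\ell$ children.
4. Output the history of every child born at $t$. Discard all other particles of generation $4J+1$.

Let $\hat{\mathbb D}(T)$ be $\mu$ times the number of outputs that contain an item of $T$. For nSI we add $\sum_{v\in T}P(v,t)$, which accounts exactly for the trivial HSAWs. Then $\hat{\mathbb D}$ is a weighted coverage function.

**Theorem 3.** *Let $0<\xi<1$, and let the rounded instance be $\tau$-light with $\xi\tau\ge4N^32^{-J}$. Assume (3), and take $\mu=\xi^2\tau/(C'J^3)$ for a large constant $C'$. Then Algorithm 2 takes expected time $J^{O(1)}W/\xi^2$. With probability at least $1-2^{-J}$,*
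$$|\hat{\mathbb D}(T)-\mathbb D(T)|\le\xi\tau|T|\quad\text{for every set }T\text{ of items}.\tag{4}$$

## 5 Approximation Algorithms

Both problems use the same algorithm. Put $\epsilon_0=\epsilon/4$, $\rho=\lfloor\log_2N\rfloor+1$ and $\xi=\epsilon_0/(7\rho)$.

**Algorithm 3 (removal order).** Round the chain once, and set $\tau=n$. While $\tau\ge\zeta/(4N)$, run the following *phase*.

1. For $r=0,1,\dots,\rho$, run a *round*.
   - Run Algorithm 1 on the residual chain with accuracy $1/4$.
   - Run $J$ independent copies of Algorithm 2, with $\mu$ as in Theorem 3, in round-robin order. Keep the first copy that finishes.
   - Scan the remaining items. Add an item to the batch $T_r$ if its marginal value for $\hat{\mathbb D}$, given the batch so far, is at least $\theta_r=(1+6r\xi)\tau$.
   - Append $T_r$ to the order and delete its items. If $T_r$ is empty, skip the remaining rounds.
2. Set $\tau\leftarrow\tau/(1+\epsilon_0)$.

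Finally, append the remaining items in any order. Let $S_\ell$ consist of the first $\ell$ items.

### 5.1 Node-based Spread Interdiction Algorithm

**Theorem 4.** *For nSI with all nodes as candidates, the following holds with probability at least $1-\delta$. Algorithm 3 stops in time $\tilde O(N/\epsilon^3)$, and for all $k$ and $\ell$,*
$$\mathbb D(S_\ell)\ge\big(1-e^{-(1-\epsilon)\ell/k}\big)\mathsf{OPT}_k-\zeta.\tag{5}$$
*In particular, if $\beta=\max_vp(v)>0$ and $\zeta=\epsilon\beta/3$, then $\mathbb D(S_k)\ge(1-1/e-\epsilon)\mathsf{OPT}_k$ for every $k$.*

Inequality (5) also controls the infection that remains. Since $\mathsf{OPT}_k\le n$, a prefix of length $O(k\log(n/\zeta))$, computed with $\epsilon=1/2$, leaves at most $2\zeta$ more spread than the best $k$ deletions.

**Corollary 2.** *Suppose that the seeds form a known set $X$ and the candidates are the nodes outside $X$. Then Theorem 4 holds with $\beta=\max_{v\notin X}\sum_{u\in X}w(u,v)$.*

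### 5.2 Edge-based Spread Interdiction Algorithm

**Theorem 5.** *For eSI with all edges as candidates, with probability at least $1-\delta$, Algorithm 3 stops in time $\tilde O(n\kappa/\epsilon^3)$ and satisfies (5). Let $\beta=\max_{(u,v)\in E}p(u)w(u,v)(1-p(v))$. If $\beta>0$ and $\zeta=\epsilon\beta/3$, then $\mathbb D(S_k)\ge(1-1/e-\epsilon)\mathsf{OPT}_k$ for every $k$.*

In each of these statements, $\beta=0$ implies $\mathsf{OPT}_k=0$. The algorithm does not need to know $\kappa$.

## 6 Related Work

Khalil, Dilkina and Song [3] proved submodularity for an edge deletion objective under LT. The problems studied here and Lemma 1 come from [1]. Later work on blocking includes [11] and, for the Independent Cascade model, [12]. We know of no published nearly linear worst-case bound for the guarantees of Section 5.

Chen, Yuan and Zhang [4] expressed LT spread as a sum over simple paths and proved that computing it exactly is #P-hard. Estimators with error guarantees [9, 10] are based on simulating cascades.

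Reverse sampling for influence maximization is due to Borgs et al. [5]. Seddighin [6] and Zhang [7] removed the dependence of its running time on $k$. Algorithm 3 combines decreasing thresholds [21] with fresh samples in each phase, an idea also used in [6].

Splitting, thinning and weight windows are classical simulation methods [13, 14]. Grassberger [15] applied such methods to self-avoiding walks, and Dean and Dupuis [16] analyzed splitting in a large-deviation regime. Feng, Fu and Guo [8] approximate directed two-terminal reliability in time $\tilde O(nm/\epsilon^2)$. They resolve nodes roughly in decreasing order of connection probability, and Algorithm 1 follows the same order.

The proof of Lemma 2 uses two standard devices: the loop-erasure formula [17], and splicing two walks at an intersection [18]. Its form resembles the gluing inequalities that Kozma and Nitzan proposed for percolation [19].

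## 7 Conclusion

Under the LT model, unit-cost node interdiction and spread estimation take nearly linear time on every graph. So does unit-cost edge interdiction on graphs of bounded subgraph density. Nearly linear time for edges on all graphs, and for arbitrary candidate sets, is not established here. The results are asymptotic: the logarithmic factors are large, and we report no experiments.

## Appendix A: Proofs of Lemmas and Theorems

### Proof of Lemma 1

Start at $v$. At each node, reveal whether it is a seed and, if it is not, which incoming edge it keeps. Until a node repeats, this exploration has the law of the chain. The node $v$ is infected exactly when the exploration is an HSAW. Deleting $T$ destroys the HSAWs that contain an item of $T$ and preserves the weights of all others. ∎

### Proof of Lemma 2

Let $\gamma=(\gamma_0,\dots,\gamma_l=t)$ be an HSAW from $u$. For $i<l$, let $r_i$ be the probability that the chain started at $\gamma_i$ returns to $\gamma_i$ before visiting any of $\gamma_0,\dots,\gamma_{i-1}$. Put $r(\gamma)=\sum_ir_i$.

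By loop erasure, every walk from $u$ to $t$ arises uniquely from an HSAW $\gamma$ by inserting at each $\gamma_i$ a closed walk, possibly empty, that avoids $\gamma_0,\dots,\gamma_{i-1}$. Hence
$$\sum_\gamma\pi(\gamma)e^{r(\gamma)}\le\sum_\gamma\pi(\gamma)\prod_i(1-r_i)^{-1}\le1 .$$
Jensen's inequality gives $\sum_\gamma\pi(\gamma)r(\gamma)\le q(u)\ln(1/q(u))$.

Now take $\alpha\in\mathcal A$ and an HSAW $\omega$ from the end of $\alpha$. Let $x$ be the first state of $\alpha$ that lies on $\omega$. Following $\alpha$ up to $x$, and $\omega$ after $x$, gives an HSAW $\gamma$.

If $x$ is the end of $\alpha$, then $\gamma=\alpha\omega$. Otherwise the omitted parts form a closed walk at $x$. This walk has no interior visit to $x$, and it avoids the states that precede $x$ on $\gamma$.

In both cases, $\gamma$ and the omitted closed walk determine the concatenation $\alpha\omega$. The concatenation determines the pair, because $\mathcal A$ is prefix-free. So the pairs mapped to $\gamma$ weigh at most $\pi(\gamma)(1+r(\gamma))$. Summing over $\gamma$ proves the first claim.

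The second claim is immediate for $y=t$. Otherwise, cutting an HSAW from $y$ at $x$, if it visits $x$, gives $q(y)\le q_{\{x\}}(y)+q_{\{y\}}(x)$. Also $q(x)\ge P(x,y)q_{\{x\}}(y)+q_{\{y\}}(x)$. The claim follows from these two inequalities. ∎

### Proof of Lemma 3

For an HSAW $\gamma$ from $y$, write
$$c(y)=\sum_{x\notin\gamma}P(x,y)+s(\gamma),\qquad s(\gamma)=\sum_{x\in\gamma}P(x,y).$$
The first term prepends a node to $\gamma$, and this produces each nontrivial HSAW once. Its contribution is at most $\sum_{\gamma\text{ nontrivial}}\pi(\gamma)g(\gamma)$.

For the second term, fix $y$. Delete the transitions into $y$, and divide each row $x$ with $P(x,y)<1$ by $1-P(x,y)$. The result is again a chain, in which $\gamma$ has weight at least $\pi(\gamma)e^{s(\gamma)}$. So the HSAWs from $y$ with $s(\gamma)>J$ weigh at most $e^{-J}$. Over all $y$, they contribute at most $n^3e^{-J}$.

Trivial HSAWs have $s(\gamma)=0$. The remaining HSAWs contribute at most $J\sum_{\gamma\text{ nontrivial}}\pi(\gamma)g(\gamma)$. ∎

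### Proof of Lemma 4

Set
$$K=4J,\qquad B=3K+2,\qquad\eta=\frac1{32B^2K},\qquad b=1+\Big\lfloor\frac{\Psi}{\eta\lambda M}\Big\rfloor .$$
Call an HSAW *long* if it has at least $b$ arcs in $H$. Let $q^+(y)$ be the weight of the long HSAWs from $y$. Then
$$\sum_yM(y)q^+(y)\le\Psi/b\le\eta\lambda M.\tag{6}$$

Let $\mathcal W$ consist of the SAWs that end with an $H$-arc and contain more than $Bb$ such arcs. For each $i$, the SAWs that end with their $i$-th $H$-arc weigh at most $Z$. Hence $\mathcal W$ weighs at least $M-BbZ$. We show that it weighs at most $M/2$. This gives $M\le2BbZ$, which is the claim.

For $\alpha\in\mathcal W$ and $0\le j\le B$, let $y_j$ be the head of the $H$-arc of $\alpha$ that is followed by exactly $(B-j)b$ further $H$-arcs. For $j<B$, the *block* $\sigma_j$ consists of the nodes from $y_j$ up to, but excluding, $y_{j+1}$. Put $\sigma_B=\{y_B\}$.

We will use two bounds. The possible prefixes of $\alpha$ that end at $y_j=y$ weigh at most $M(y)$. The continuations of any prefix that stop at a prescribed count of $H$-arcs weigh at most 1. We distinguish three types of walks in $\mathcal W$.

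**Type 1: $q^+(y_B)\ge\lambda/4$.** By (6), these walks weigh at most $4\eta M$.

**Type 2: for some $j<B$, a node $x\in\sigma_{j+1}$ has $q_{\sigma_j}(x)\ge\lambda/(4B)$.** Fix $j$, the node $y_j=y$, and the piece $\omega$ of $\alpha$ from $y_j$ to $y_{j+1}$. Apply Lemma 2 in the chain with $\sigma_j$ deleted. The continuations from $y_{j+1}$ to the first such node $x$ weigh at most
$$\frac{4B}{\lambda}\,\varphi\big(q_{\sigma_j}(y_{j+1})\big).$$
Cutting each long HSAW from $y$ after its $b$-th $H$-arc shows that
$$\sum_\omega\pi(\omega)\,q_{\sigma_j}(y_{j+1})=q^+(y).$$
Also $\sum_\omega\pi(\omega)\le1$. Use (1) and (6), and sum over $j$. The walks of this type weigh at most
$$\frac{4B^2}{\lambda}\big(K\eta\lambda+e^{-K}\big)M .$$

**Type 3: at least $2K$ blocks are dangerous.** For $1\le j\le B-2$, call a node of $\sigma_j$ *dangerous* if the chain started there has probability at least $1/2$ of reaching $\sigma_{j-1}$ using fewer than $b$ arcs of $H$. A block is dangerous if it contains a dangerous node.

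Run the chain from $y_0$, counting $H$-arcs. The time at which it first visits a dangerous node of $\sigma_j$ is a stopping time, since $\sigma_{j-1}$ is already known. From that time, with probability at least $1/2$, the walk repeats a node before the count reaches $(j+2)b$. These periods are disjoint for indices $j$ of the same parity.

So the walk survives $K$ dangerous blocks of a given parity with probability at most $2^{-K}$. The walks of this type therefore weigh at most $2^{1-K}M$.

By the choice of constants, the three types together weigh at most $M/2$. It remains to show that every $\alpha\in\mathcal W$ has one of the types.

Suppose that $\alpha$ has none. Run a fresh chain from $y_B$. Put $t_B=0$, and let $t_j$ be the first time after $t_{j+1}$ at which this chain is in $\sigma_j$. If its trajectory is an HSAW, then at least one of the following events occurs.

- The HSAW is long. This has probability less than $\lambda/4$, because $\alpha$ is not of type 1.
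- For some $j$, we have $t_{j+1}<\infty=t_j$. The part after $t_{j+1}$ is then an HSAW from a node of $\sigma_{j+1}$ that avoids $\sigma_j$. Since $\alpha$ is not of type 2, these $B$ events have total probability less than $\lambda/4$.
- The HSAW is not long, and $t_0<\infty$. Each passage from $t_j$ to $t_{j-1}$ then uses fewer than $b$ arcs of $H$. More than $K$ of the blocks $\sigma_1,\dots,\sigma_{B-2}$ are not dangerous. By the strong Markov property, this event has probability at most $2^{-K}\le\lambda/2$.

Hence $q(y_B)<\lambda$, a contradiction. ∎

### Proof of Theorem 1

Every nontrivial HSAW contains an item, so these walks weigh at most $2N\tau$ in total. Lemma 3 with $g=1$ gives $\sum_yc(y)q(y)=O(JN\tau)$. Then (1), with $K=J$, gives the bound on $Q$.

Consider any $H$ as in Lemma 4. Clearly $Z\le n$. Fixing the first arc of a walk and applying Lemma 2 to the remainder also gives $\lambda Z\le Q$. Therefore
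$$\lambda M\le O(J^4)\big(Q+n\Psi/M\big).\tag{7}$$

**Nodes.** Declare all arcs regular. Group the nodes $y$ according to the powers of two $\lambda$ and $a$ for which
$$q(y)\in[\lambda,2\lambda),\qquad\sum_xA(x,y)\in[a,2a).$$
The second quantity is at most $n$. Nodes for which it is below $2^{-J}$ contribute at most $\tau$ in total. This leaves $O(J^2)$ groups.

For a group $Y$, let $H$ be the set of all arcs into $Y$. Then $M\ge a|Y|$, and
$$\Psi\le2a\sum_{v\in Y}F(v)\le4M\tau .$$
By (7), the group contributes at most $2\lambda M\le J^{O(1)}N\tau$.

**Edges.** By Hall's theorem, each arc can be assigned to one of its endpoints so that no node owns more than $\kappa$ arcs [22]. Call $(x,y)$ regular if $y$ owns it or $P(x,y)\ge1/(2\kappa)$.

The irregular arcs leaving $x$ are all owned by $x$, so their total probability is at most $1/2$. At most $\kappa(1+2c(y))$ regular arcs enter $y$.

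Group the regular arcs by $q(y)\in[\lambda,2\lambda)$ and $A(x,y)\in[a,2a)$. Arcs with traffic below $2^{-J}$ again contribute at most $\tau$, leaving $O(J^2)$ groups. For a group $H$, we have
$$M\ge a|H|,\qquad M(y)\le2a\kappa(1+2c(y)),\qquad\sum_\gamma\pi(\gamma)|\gamma|_H=\sum_{e\in H}F(e)\le2\tau|H| .$$
Lemma 3 with $g(\gamma)=|\gamma|_H$ gives $\Psi=O(Ja\kappa|H|\tau)=O(J\kappa M\tau)$. By (7), the group contributes at most $J^{O(1)}(N+n\kappa)\tau$. ∎

### A concentration bound

**Lemma 6.** *Consider a branching process with a fixed finite set of roots and at most $g$ generations. Each particle, independently given its type, draws a score in $[0,1]$ and at most $d$ children. Suppose that the expected total score of the subtree of any particle is at most $h$. Put $L=g(dh+1)$. Then the total score $Y$ satisfies, for $s>0$,*
$$\Pr\big[|Y-\mathbb EY|\ge s\big]\le2\exp\Big(-\frac{s^2}{16L(\mathbb EY+s)}\Big).$$

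*Proof.* Fix $|\theta|\le1/(4L)$. Define $\theta_0=\theta$ and $\theta_{r+1}=\theta_r+(dh+1)\theta_r^2$. By induction, for $r\le g$ we have $|\theta_r|\le2|\theta|$ and $\theta\le\theta_r\le\theta+4L\theta^2$.

We claim that the score $Y'$ of a subtree with at most $r$ generations satisfies $\mathbb Ee^{\theta Y'}\le e^{\theta_r\mathbb EY'}$. This is trivial for the empty tree.

For a subtree with at most $r+1$ generations, let $X$ be the root's score plus the expected subtree scores of the children it draws. Then $0\le X\le dh+1$ and $\mathbb EX=\mathbb EY'$. Use the induction hypothesis and the bound $e^z\le1+z+z^2$ for $|z|\le1$. They give
$$\mathbb Ee^{\theta Y'}\le\mathbb Ee^{\theta_rX}\le1+\theta_{r+1}\mathbb EX,$$
which proves the claim.

Multiplying over the roots yields $\ln\mathbb Ee^{\theta(Y-\mathbb EY)}\le4L\theta^2\,\mathbb EY$. Apply Markov's inequality with $\theta=\pm s/(8L(\mathbb EY+s))$. ∎

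### Proof of Lemma 5

**Accuracy.** Assume (3) for $i<j$, and fix $v\notin U_{j-1}$. The expected number of rank-0 particles in a trial is $2^jq(v)\le2$.

A particle of rank $i<j$ is born when its history first enters $U_i$. By (2) and (3), its position $x$ satisfies $q(x)\le2^{1-i}$. This also holds for the initial particle, with $i=j$. Every particle therefore has at most 2 rank-0 descendants in expectation.

Apply Lemma 6, with $L=O(J)$, to all the trials from $v$ together. It shows that the estimate has additive error at most $\xi2^{-j}$, except with probability $2^{-C_1J}$. We can make the constant $C_1$ as large as we wish. Such estimates give (3) for $i=j$. For each state added to $U_j$, the error is at most $2\xi q(v)$.

**Number of particles.** By Lemma 2, the expected number of rank-$i'$ descendants of a rank-$i$ particle at $x$ is at most
$$2^{i-i'}\cdot2^{i'+1}\varphi(q(x))=O(J).$$
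So every subtree has expected size $O(J^2)$. Apply Lemma 6 with score 1 for each particle. It shows that a trial has at most $K_0=O(J^4)$ particles, except with probability $2^{-C_1J}$.

We abort any trial that exceeds $K_0$ particles. A union bound over stages, states and trials gives the stated success probability.

**Implementation.** Fix a stage and a trial index. For each rank $i$, draw $K_0$ independent random maps. In each map, every state outside $U_{i-1}$ draws one transition of the chain. The states whose orbit reaches $U_{i-1}$ form a forest with roots in $U_{i-1}$. This forest and each state's root are computed in linear time.

Within a trial, each rank-$i$ particle takes a map of rank $i$ that the trial has not yet used. Following a fresh random map until the first repetition has the same law as following the chain. So, for each fixed $v$, the trials have exactly the required law. Different starting states share the maps. This is harmless, because we combined their errors only by a union bound.

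A particle whose position is outside its forest dies. Otherwise its *segment* is the path to the root, with the root excluded. The root is the first visit of the history to $U_{i-1}$, so it cannot be a repetition. It remains to test the segment against the at most $J$ segments of the particle's ancestors.

Number each forest $f$ in preorder by $\nu_f$. The descendants of a state $z$, including $z$ itself, then form an interval $I_f(z)$. The segment from $x$ in $f$ meets the segment from $x'$ in $f'$ exactly when
$$\big(\nu_f(x),\nu_{f'}(x')\big)\in\bigcup_z I_f(z)\times I_{f'}(z).$$
Here $z$ ranges over the states that are non-root vertices of both forests.

This is a membership query in a union of $O(JN)$ rectangles. Build a segment tree on the first coordinate, and store at each tree node the sorted union of the intervals in the second coordinate. This takes time $J^{O(1)}N$ and answers queries in time $O(J^2)$.

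We build this structure for each of the $J^{O(1)}$ pairs of forests. One trial index, for all starting states together, then costs $J^{O(1)}N$. ∎

### Proof of Theorem 2

Apply Lemma 5 with $\xi=\epsilon/4$, and output 0 for nodes outside $U_J$. The errors due to rounding and to these zeros are at most $(2n^2+1)2^{-J}\le\zeta$ per node. The last assertion follows from $\mathbb I\ge\max_vp(v)$. ∎

### Proof of Corollary 1

Put $P(x,y)=w(y,x)$ and $\eta=\epsilon/n$. By the exploration in Lemma 1, the influence of $y$ is the total weight of the SAWs that end at $y$. It is at least 1.

Let $z^*$ be the solution of
$$z^*(y)=1+(1-\eta)\sum_xz^*(x)P(x,y).$$
Its entries are positive and sum to at most $n/\eta$. We use the following published result [23, 24]. For a substochastic $P$ with at most $N$ nonzero entries, this PageRank system can be solved to entrywise error $\xi$, with probability at least $1-\delta$, in time $N\,\mathrm{polylog}(N/(\eta\xi\delta))$.

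Take $\xi=1/(2n+2)$, and let $z$ be twice the computed solution. Then
$$z(y)\ge1+(1-\eta)\sum_xz(x)P(x,y),\qquad 1\le z(y)\le2n/\eta+1 .$$
Consequently
$$P^*(y,x)=\frac{(1-\eta)z(x)P(x,y)}{z(y)},\qquad P^*(y,t)=\frac1{z(y)}$$
defines a chain.

The HSAWs of $P^*$ from $y$ are the reversals of the SAWs $\alpha$ of $P$ that end at $y$, followed by a step to $t$. If $\alpha$ has $l$ arcs, the weight telescopes to $(1-\eta)^l\pi(\alpha)/z(y)$. Since $l<n$, the number $z(y)q^*(y)$ is within a factor $1-\epsilon$ of the influence of $y$.

Apply Theorem 2, whose proof works for any chain, with $\zeta=\epsilon/\max_yz(y)$. Rescale $\epsilon$ and $\delta$ by constants. ∎

### Proof of Theorem 3

**Expectation.** A walk determines its own division into legs, and the factors $\hat q(y)/\ell$ telescope. So for a history $\alpha$ that the algorithm does not discard, the expected number of particles that have this history and level $\ell$ is
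$$\pi(\alpha)\,\ell/\mu.\tag{8}$$
In particular, a nontrivial HSAW $\gamma$ is output $\pi(\gamma)/\mu$ times in expectation. The only exceptions are HSAWs that leave $U_J$ or have more than $4J$ legs. Those that leave $U_J$ weigh at most $n2^{-J}$, by (3).

By (2), a leg that ends at $y$, having arrived from $x'$, satisfies
$$\hat q(y)\le8\hat q(x')<8\Gamma\ell .$$
Hence a particle has at most $8\Gamma$ children.

Call a leg that does not end at $t$ *upward* or *downward*, according to the change of level. Given the past, Lemma 2 bounds the probability that a leg from $x$ is self-avoiding and upward by
$$\frac{\varphi(q(x))}{\Gamma\ell/2}\le\frac{4(J+2)}{\Gamma}\le2^{-9}.$$

An upward leg raises $\log_2\ell$ by at most $2\log_2\Gamma$. A downward leg lowers it by at least $\log_2\Gamma$. Since $\log_2\ell\in[-J,0]$, any $4J$ consecutive legs that do not end at $t$ include at least $J$ upward ones. The HSAWs with more than $4J$ legs therefore weigh at most $n2^{4J}2^{-9J}$. We conclude that
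$$|\mathbb E\hat{\mathbb D}(T)-\mathbb D(T)|\le2n2^{-J}\le\xi\tau/2 .$$

**Concentration.** Fix a nonempty $T$, and give score 1 to each output that contains an item of $T$. A particle born at $x$ produces at most $q(x)/\hat q(x)\le2$ outputs in expectation. Represent each fractional initial particle by a dummy root with zero or one child. Lemma 6 then applies with $L=O(J^2)$.

By lightness, the mean score is at most $2\tau|T|/\mu$. Take $s=\xi\tau|T|/(2\mu)$. For large $C'$, the failure probability is at most $2e^{-4J|T|}$. There are at most $N^i$ sets of size $i$, so a union bound proves (4).

**Number of particles.** Fix a first arc $(x,y)$ and a generation. The possible histories at birth, read from $y$, form a prefix-free family. By (8), Lemma 2 and $\hat q\le2q$, each generation has at most $2Q/\mu$ particles in expectation. By Theorem 1, the expected total is $J^{O(1)}N\tau/\mu$.

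**Number of steps.** A *visit* occurs when a particle takes a step from an original node. A particle with $i$ visits takes at most $J(i+1)$ steps.

At a visit, imagine running that node's coin tree to completion. With conditional probability at least $1/2$, the outcome is not an irregular arc. In that case, either this is the particle's last visit, or its next visit is entered by a regular arc in the interior of its leg. Therefore
$$\mathbb E[\text{visits}]\le2\,\mathbb E[\text{particles}]+2\,\mathbb E[\text{interior visits entered by regular arcs}].$$

At an interior visit to $y$, we have $y\in U_J$ and $\ell<\Gamma\hat q(y)\le2\Gamma q(y)$. By (8), the expected number of such visits entered by $(x,y)$ is at most $2\Gamma A(x,y)q(y)/\mu$. Theorem 1 now bounds the expected number of steps by $J^{O(1)}W\tau/\mu$.

**Bookkeeping.** Process the particles depth first, and keep the current history marked in an array. Each step and each test for a repetition then takes constant amortized time.

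The outputs contain at most $\sum_iF(i)/\mu\le2N\tau/\mu$ item occurrences in expectation, so writing them out is also within the bound. Finally, $\tau/\mu=O(J^3/\xi^2)$. ∎

### Proof of Theorems 4 and 5

We first work in the rounded chain. Assume that in every round, Algorithm 1 succeeds and all $J$ copies of Algorithm 2 satisfy (4). We verify the hypotheses of Theorem 3 inductively, and then bound the failure probability.

**Invariant.** We claim that at the start of each phase, every residual gain is at most $(1+\epsilon_0)^2\tau\le2\tau$. This holds initially, because gains are at most $n$. Deletions only decrease gains, so the instance stays $\tau$-light throughout the phase. Since $\tau\ge\zeta/(4N)$, the choice of $J$ gives $\xi\tau\ge4N^32^{-J}$.

In round $r$, let $\mathbb D_r$ denote the suspension in the current residual chain. By the selection rule and (4), every prefix $T$ of $T_r$ satisfies
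$$\mathbb D_r(T)\ge(\theta_r-\xi\tau)|T|.\tag{9}$$
After the scan, each unselected item has marginal value below $\theta_r$ for $\hat{\mathbb D}$. So submodularity and (4) give, for every set $X$ of unselected items,
$$\mathbb D_r(T_r\cup X)-\mathbb D_r(T_r)\le\theta_r|X|+\xi\tau\big(2|T_r|+|X|\big).\tag{10}$$

Take $X=T_{r+1}$. The left side of (10) is then $\mathbb D_{r+1}(T_{r+1})$. Combining this with (9) and $\theta_{r+1}=\theta_r+6\xi\tau$ yields $|T_{r+1}|\le|T_r|/2$. Hence some batch $T_r$ with $r\le\rho$ is empty.

For that round, (4) bounds every gain by $\theta_r+\xi\tau\le(1+\epsilon_0)\tau$. Dividing $\tau$ by $1+\epsilon_0$ restores the invariant.

**Approximation.** Fix $k$. Let $S$ be the set selected before some batch, let $F_{\max}$ be the largest residual gain, and put $G=\mathsf{OPT}_k-\mathbb D(S)$. Submodularity gives $G\le kF_{\max}$.

By (9) and the invariant, each prefix $T$ of the batch increases $\mathbb D$ by at least
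$$(1-\xi)\tau|T|\ge(1-\epsilon)F_{\max}|T|.$$
So a positive gap $G$ decreases to at most $Ge^{-(1-\epsilon)|T|/k}$. Multiplying over batches proves (5), without the additive term, for every prefix selected during the phases.

When the phases end, all gains are at most $\zeta/(2N)$. The remaining items together can then add at most $\zeta/2$, so (5) holds for all $\ell$ with additive term $\zeta/2$. Undoing the rounding does not decrease $\mathbb D$, and it increases $\mathsf{OPT}_k$ by at most $2n^32^{-J}\le\zeta/2$. This proves (5).

In both problems, $\beta$ is the weight of an HSAW that contains an item, so $\beta\le\mathsf{OPT}_k$. By convexity, $e^{-(1-\epsilon)}\le1/e+(1-1/e)\epsilon$. With $\ell=k$ and $\zeta=\epsilon\beta/3$, inequality (5) therefore gives the ratio $1-1/e-\epsilon$.

**Time and failure probability.** There are $O(J/\epsilon)$ phases, and hence $O(J^2/\epsilon)$ rounds. Condition on the success of all earlier rounds, and consider one round.

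- Algorithm 1 fails with probability at most $2^{-J}$.
- Some copy of Algorithm 2 violates (4) with probability at most $J2^{-J}$.
- By Markov's inequality, all $J$ copies exceed twice the expected running time with probability at most $2^{-J}$.

The scan takes time linear in $N$ plus the size of the sample, using a list of the outputs that contain each item. A successful round therefore takes time $J^{O(1)}W/\epsilon^2$.

The total time is $\tilde O(W/\epsilon^3)$, and the total failure probability is $O(J^32^{-J}/\epsilon)\le\delta$. For nSI we have $W=N$. For eSI we have $W=O(n\kappa)$, since $m\le n\kappa$. ∎

### Proof of Corollary 2

Merge $X$ into the target. That is, use the chain on $V\setminus X$ with $P(v,t)=\sum_{u\in X}w(u,v)$ and $P(v,u)=w(u,v)$. Its nodes are exactly the candidates. By Lemma 1, the suspension of a candidate set is the weight of the HSAWs of this chain that meet the set. The proof of Theorem 4 uses only the chain, so it applies unchanged. ∎
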